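# Sharp Capacity Bounds for Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels active learning requires under Massart's noise condition, given the VC dimension $d$ and an upper bound on Alexander's capacity function. For margins bounded away from 1, our upper and lower bounds for the expected excess risk agree up to constants. For accuracy $\varepsilon$ and confidence $1-\delta$, they agree whenever $d/\delta\ge\log(1/\varepsilon)$. If the disagreement coefficient is at most $\theta$, the dimension enters through $d\theta\log(1/\varepsilon)/\log\theta$. This replaces the term $d\log\theta$ in the lower bound of Raginsky and Rakhlin, and it is smaller by a factor of $\log^2\theta$ than the corresponding term in Koltchinskii's upper bound.

## 1 Introduction

An active learner pays for disagreement at every scale, but it pays for dimension at only a few. For passive learning under a margin condition, one value of Alexander's capacity function suffices to describe the worst case, by results of Giné and Koltchinskii [5] and Raginsky and Rakhlin [20]. For active learning, the known upper and lower bounds are far apart. We show that neither has the right order, and we identify the functionals of the capacity that do.

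**Learning under a margin condition.** Let $(X,Y)\in\mathcal X\times\{0,1\}$ have law $P$, with marginal $\Pi$, regression function $\eta(x)=\mathbb E[Y|X=x]$ and Bayes classifier $f^*=\mathbf 1_{\{2\eta\ge1\}}$. Massart's condition [18] asks that $|2\eta-1|\ge h$. We write $\|f-g\|=\Pi(f\ne g)$. The excess risk of $f$ is
$$E_P(f)=\int_{\{f\ne f^*\}}|2\eta-1|\,d\Pi .$$
The learner knows a class $\mathcal F\ni f^*$ of VC dimension at most $d$, and decides sequentially where to request labels.

**Alexander's capacity function.** Let $\mathcal F_r(f)=\{g\in\mathcal F:\|g-f\|\le r\}$, and let $D_r(f)$ be the set of points at which some member of $\mathcal F_r(f)$ differs from $f$. The capacity function [1, 5] is
$$\tau(r;f,\Pi)=\Pi(D_r(f))/r .$$
Its supremum over $r$ is Hanneke's disagreement coefficient [7].

Suppose this coefficient is at most $\theta$ at $f^*$, and fix $h\in(0,1)$. Koltchinskii [13] proved that
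$$O\Big(\theta\log\tfrac1\varepsilon\,\big[d\log\theta+\log\tfrac1\delta+\log\log\tfrac1\varepsilon\big]\Big)\tag{1}$$
labels suffice; see also [8]. Raginsky and Rakhlin [20, Theorem 2] proved the lower bound
$$\Omega\big(d\log\theta+\theta\log\tfrac1\delta\big)\tag{2}$$
and conjectured that its first term is optimal. For $64\le\theta\le1/\varepsilon$ and $d/\delta\ge\log(1/\varepsilon)$, we show that the worst-case label complexity is
$$\Theta\Big(\frac{d\,\theta\log(1/\varepsilon)}{\log\theta}+\theta\log\frac{2}{\theta\varepsilon}\,\log\frac d\delta\Big).\tag{3}$$

**Comparison to known bounds.** The closest later work is that of Hanneke and Yang [10], who bound the distribution-free label complexity in terms of the star number, up to logarithmic factors. Their examples already show that a product of dimension and capacity can be necessary at a single scale, so we do not claim the failure of the conjecture as new. What is new is the way the costs of different scales combine when the capacity is constrained at all of them, together with a scheme that attains this cost. Packing arguments [14] give the factor $\log(1/\varepsilon)$ without $\theta$, and the lower bound in [7] concerns one particular algorithm.

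Several ingredients are borrowed. Our lower bound uses the change of measure from [20] and the star sets of [2, 10]. The factor $\log(d/\delta)$ has the same origin as in noisy computation of threshold functions [4, 6]. Our scheme uses repeated queries [15] and weighted majorities [17, 19]. Saving a logarithm by separating balanced from unbalanced queries is an idea from exact learning [12], applied to the noiseless case in [10]. Isolating a small region for a final empirical risk minimization appears in [9] and the work cited there.

## 2 Setup and main results

As in [20], $\mathcal X$ is countably infinite. Logarithms are natural unless marked otherwise, and $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Definition 1.** An *envelope* is a function $\tau$ on $(0,1]$ such that $r\tau(r)$ is nondecreasing and $\min\{64,1/r\}\le\tau(r)\le1/r$.

Every capacity function becomes an envelope after taking its maximum with $\min\{64,1/r\}$. This floor replaces the normalization $\tau\ge2$ of [20].

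**Definition 2.** $\mathfrak P(\Pi,\mathcal F,h,\tau)$ is the set of laws with marginal $\Pi$ for which $|2\eta-1|\ge h$, $f^*\in\mathcal F$, and $\tau(r;f^*,\Pi)\le\tau(r)$ for all $r$.

**Definition 3.** An *$n$-step scheme* chooses at most $n$ points, adaptively and possibly at random, receives a fresh label for each, and outputs an arbitrary classifier $\hat f$. It may depend on $\Pi,\mathcal F,h,\tau$. It *$(\varepsilon,\delta)$-learns* $\mathfrak P$ if $\mathbb P(E_P(\hat f)\ge\varepsilon h)\le\delta$ for all $P\in\mathfrak P$. It *$\varepsilon$-learns $\mathfrak P$ in mean* if $\mathbb E\,E_P(\hat f)\le\varepsilon h$ for all $P\in\mathfrak P$.

**Definition 4.** Put $\tau_j=\tau(2^{-j})$ and $J=\lfloor\log_2(1/\varepsilon)\rfloor$. Call $S\subseteq\{0,\dots,J\}$ *separated* if $\tau_j\le2^{j-i}$ for all $i<j$ in $S$. Define
$$A=\sum_{j=0}^J\tau_j,\qquad B=\max_{S\text{ separated}}\sum_{j\in S}\tau_j,\qquad M=\sum_{j=0}^J(J-j+1)\tau_j,\qquad H=\sum_{j=0}^J\frac{\tau_j}A\log\frac A{\tau_j}.$$

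Separation means that the disagreement region at the finer scale weighs no more than the coarser radius. We have $A\ge B\ge\tau(\varepsilon)/2$ and $H\le\log(J+1)$. Since $\tau_{j+1}\le2\tau_j$,
$$\text{raising $J$ by one multiplies each of }A,\ B,\ M,\ A(1+H)\text{ by at most }6.\tag{4}$$

In both theorems, $\tau$ is any envelope, $d\ge1$, $\varepsilon\in(0,2^{-9}]$, $\delta\in(0,1/4]$ and $h\in(0,1]$. We set $\kappa=h\log\frac{1+h}{1-h}$, so that $2h^2\le\kappa\le2h^2/(1-h)$.

**Theorem 1** (Lower bounds). *There exist $\Pi$ and a class $\mathcal F$ of VC dimension at most $d$, depending only on $(\tau,d,\varepsilon)$, such that $\tau(r;f,\Pi)\le\tau(r)$ for all $f\in\mathcal F$ and all $r$, and the following hold.*

*(1) Every $n$-step scheme that $(\varepsilon,\delta)$-learns $\mathfrak P(\Pi,\mathcal F,h,\tau)$ has*
$$n\gtrsim\frac{dB}{h^2}+\frac{A\log(d/\delta)}\kappa .$$

*(2) Every $n$-step scheme that $\varepsilon$-learns it in mean has*
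$$n\gtrsim\frac{dB}{h^2}+\frac M\kappa .$$

**Theorem 2** (Upper bounds). *Let $\Pi$ be arbitrary and let $\mathcal F$ have VC dimension at most $d$.*

*(1) Some $n$-step scheme $(\varepsilon,\delta)$-learns $\mathfrak P(\Pi,\mathcal F,h,\tau)$ with*
$$n\lesssim\frac{dB+A\,(H+\log(1/\delta))}{h^2}.$$

*(2) Some $n$-step scheme $\varepsilon$-learns it in mean with*
$$n\lesssim\frac{dB+M}{h^2}.$$

**Remark 1.** Let $h\le1-1/K$, as in [20]. Up to factors depending only on $K$, the worst-case label complexity in mean is $(dB+M)/h^2$. At confidence $1-\delta$ it is $(dB+A\log(d/\delta))/h^2$, provided $H\lesssim\log(d/\delta)$. This condition holds for every envelope if $d/\delta\ge\log(1/\varepsilon)$.

**Remark 2.** Take $\tau(r)=\min\{\theta,1/r\}$ with $64\le\theta\le1/\varepsilon$, and put $L=\log\frac2{\theta\varepsilon}$. Then $A\asymp\theta L$ and $M\asymp\theta L^2$. In a separated set, the indices with $2^j<\theta$ contribute at most $2\theta$, and the others must be $\log_2\theta$ apart. Hence $B\asymp\theta\log(1/\varepsilon)/\log\theta$, which gives (3).

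**Remark 3.** Two regimes remain open. When $\log(d/\delta)\ll H$, the first parts of the theorems may differ by the additive term $AH/h^2\lesssim A\log\log(1/\varepsilon)/h^2$. As $h\to1$, only the term $dB/h^2$ is shown to be necessary. Also, the scheme of Theorem 2 uses knowledge of $\Pi,h,\tau$ and may output a classifier outside $\mathcal F$. Theorem 1 allows the learner the same advantages.

Section 3 proves two lemmas for the lower bounds and two for the upper bounds. Section 4 constructs the hard instance and proves the theorems.

## 3 Information-theoretic and sampling tools

**Change of measure.** By a *noisy label of $f$* at $x$ we mean $f(x)$ flipped with probability $(1-h)/2$. Let $\mathbb P_f$ be the law of a scheme's run under such labels, and let $n(x)$ count its queries at $x$.

**Lemma 1** (cf. [20, Lemmas 2 and 3]). *For $h<1$,*
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)=\kappa\sum_{x:f(x)\ne g(x)}\mathbb E_f\,n(x).$$
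*If an event has probability at least $3/4$ under $\mathbb P$ and at most $u\le1/4$ under $\mathbb Q$, then $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac14\log\frac1u$.*

*Proof.* The identity is the chain rule. Data processing gives $\mathrm{KL}\ge\frac34\log\frac1u-\log2$, and $\log 2\le\frac12\log\frac1u$. ∎

**Searching for a codeword.** Fano's inequality charges only $\ell\log q$ for identifying a word in $[q]^\ell$. The next lemma charges $\ell q$, and it counts only queries whose true value is zero. The latter feature will let us add costs over scales.

**Lemma 2.** *Let $q$ be a multiple of 16 and $s\le\ell\le4s$. Let $\beta\in[q]^\ell$ be random, with any $s$ coordinates independent and uniform. Define $f_\beta(w,a)=\mathbf 1_{\{\beta_w=a\}}$ on $[\ell]\times[q]$. Suppose a procedure identifies $\beta$ with probability at least $3/4$ from a bounded number of noisy labels of $f_\beta$. Then the number $n_0$ of its queries at zeros of $f_\beta$ satisfies $\mathbb En_0\gtrsim\ell q/h^2$.*

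*Proof.* Let $\lambda=\frac{1+h}{1-h}$ and $T=\lfloor1/(12\log\lambda)\rfloor$, with $T=0$ if $h=1$. Generate the label sequence of each point in advance and read it as a $\pm1$ walk. Its *prefix* is the part up to the first visit to $\pm T$, and is empty if $T=0$. A point is *opened* when the procedure first requests a label beyond its prefix. The run can be simulated from the prefixes, independent randomness, and the exact values of $f_\beta$ at opened points.

The law of a prefix at a one has density $\lambda^{\pm T}\le e^{1/12}$ with respect to its law at a zero. Consider the modified simulation in which every prefix is drawn from the law at a zero, independently of $\beta$. Since $f_\beta$ has $\ell$ ones, the true probability of any event is at most $e^{s/3}$ times its modified probability.

In the modified simulation, fix the prefixes and the auxiliary randomness. What remains is a deterministic noiseless search. Let it finish by opening the ones of its guess. Put $m=sq/16$. If the guess is correct and at most $m$ zeros are opened, then $s$ ones occur among the first $m+s\le sq/8$ openings. The positions of the first $s$ ones determine the corresponding points, and $s$ given points are all ones with probability at most $q^{-s}$. So this event has modified probability at most
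$$\binom{m+s}sq^{-s}\le(e/8)^s,$$
and true probability at most $(e^{4/3}/8)^s\le1/2$. The number $Z$ of opened zeros therefore exceeds $m$ with probability at least $1/4$.

Now sum, over all zeros, the squared current position of the walk, stopped at the end of the prefix. A query at a zero raises this sum by at most $1+2hT\le2$ in conditional expectation. The final sum is at least $T^2Z$. Since also $n_0\ge Z$,
$$\mathbb En_0\ge\max\{1,T^2/2\}\,m/4\gtrsim\ell q/h^2 .\qquad∎$$

**Standard facts.** The upper bounds use four known results.

**(F1)** [11] Under any probability measure, a class of VC dimension $d$ contains a $\zeta$-cover of itself of size at most $e(d+1)(2e/\zeta)^d$.

**(F2)** [16] Let $\alpha,v,\delta\in(0,1/2]$, and consider a class of sets of VC dimension at most $d$. With probability at least $1-\delta$, the empirical measure $\hat\nu$ of $O\big(\alpha^{-2}v^{-1}(d\log\frac1v+\log\frac1\delta)\big)$ draws from $\nu$ satisfies $|\hat\nu(S)-\nu(S)|\le\alpha(v+\nu(S)+\hat\nu(S))$ for all $S$ in the class.

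**(F3)** For a classifier $g$, let $\sigma_g(x)=2P(Y\ne g(x)\mid X=x)-1$. This equals $|2\eta(x)-1|$ where $g\ne f^*$ and $-|2\eta(x)-1|$ elsewhere. Given $m$ points and $u\in(0,1]$, median elimination [3] uses $O(m/u^2)$ labels and, with probability at least $0.9$, returns a point whose $\sigma_g$ is within $u/2$ of the largest. We call this $\mathrm{Select}(g,u)$.

**(F4)** Let $\xi_i\in\{0,1\}$ be adapted, with conditional means $p_i$, and let $\lambda>0$. With probability at least $1-e^{-t}$, simultaneously for all $k$,
$$\log\lambda\sum_{i\le k}\xi_i\le(\lambda-1)\sum_{i\le k}p_i+t .$$
This is Ville's inequality for the supermartingale $\prod_{i\le k}\lambda^{\xi_i}e^{-(\lambda-1)p_i}$.

For the upper bounds we discard from $\mathcal F$ every classifier whose capacity exceeds $\tau$ somewhere. This keeps $f^*$ and only shrinks the disagreement regions. Thus we may assume $\Pi(D_r(f))\le r\tau(r)$ for all $f\in\mathcal F$ and all $r$.

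**Locating the Bayes classifier.** We halve the distance to $f^*$ one scale at a time. By keeping the same weights over a whole block of scales, we pay for the dimension only once per block.

**Lemma 3.** *Let $t_0,\dots,t_J\ge1$ satisfy $t_j\le t_p+3\log\tau_p$ whenever $2^{|j-p|}\le\tau_p$. With $O\big(h^{-2}(dB+\sum_j\tau_jt_j)\big)$ labels one can find $c\in\mathcal F$ such that*
$$\mathbb P\big(\|c-f^*\|>2^{1-j}\big)\le2\sum_{i\le j}e^{-t_i}\qquad(0\le j\le J).$$

*Proof.* *Blocks.* Partition $\{0,\dots,J\}$ greedily. Choose an unassigned index $p$, called a *peak*, with the largest $\tau_p$. Its block consists of all unassigned $j$ in the window $|j-p|\le\log_2\tau_p$. Earlier windows are at least as long, so none fits strictly between $p$ and such a $j$. Hence every block is an interval. A later peak $p'$ satisfies $2^{|p-p'|}>\tau_p\ge\tau_{p'}$, so the peaks are separated and $\sum_p\tau_p\le B$.

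*The scheme.* Start from any $c_0\in\mathcal F$. Stage $j$ produces $c_{j+1}\in\mathcal F_{2^{-j}}(c_j)$, and the output is $c=c_{J+1}$. Call $c_j$ *good* if $\|c_j-f^*\|\le2^{-j}$.

Consider a block $I$ with first index $a$ and peak $p$. Put $\omega=C_0\tau_p$, where $C_0$ is a large absolute constant, and $\gamma=\omega^{-1/2}$. Let $V$ be a $2^{-a}\omega^{-4}$-cover of $\mathcal F_{2^{-a}}(c_a)$. The members of this ball agree outside a set of mass at most $2^{-a}\omega$. Applying (F1) conditionally on that set gives $\log|V|\lesssim d\log\omega$. At the start of the block, give each member of $V$ weight one.

In stage $j\in I$, write $r=2^{-j}$ and $D=D_r(c_j)$. The stage proceeds in rounds. In each round, let $g$ equal the current weighted majority on $D$ and $c_j$ off $D$. Let $U\subseteq D$ be the set where each label carries more than a fraction $\gamma$ of the weight.

- If $\Pi(U)\ge r/8$, this is a *splitting round*. Draw $x\sim\Pi(\cdot|U)$.
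- Otherwise it is a *search round*. If $\Pi(D\setminus U)<r/8$, the round ends with no query. If not, draw $m=\lceil24\Pi(D\setminus U)/r\rceil$ points from $\Pi(\cdot|D\setminus U)$ and choose $x$ among them by $\mathrm{Select}(g,h)$. Here $m\le32\Pi(D\setminus U)/r\le32\tau_j$.

Let $y$ be the majority of $O(h^{-2}\log\omega)$ fresh labels at $x$, so that $y\ne f^*(x)$ with probability at most $\omega^{-2}$. Multiply by $\gamma$ the weight of each member of $V$ that disagrees with $y$ at $x$. A search round with $y\ne g(x)$ is an *alarm*.

The stage ends once its number of search rounds exceeds $8(a_j+t_j)$, where $a_j$ counts its alarms so far. Take as $c_{j+1}$ any member of $\mathcal F_r(c_j)$ that is within $r/4$ of $g$ in more than half of these search rounds. If there is none, keep $c_j$.

*Accuracy of a stage.* Suppose $c_j$ is good, so that $\{g\ne f^*\}\subseteq D$. Call a search round *far* if $\|g-f^*\|>r/4$. In a far round, the errors of $g$ have mass at least $r/8$ in $D\setminus U$. An alarm then has conditional probability at least $(1-e^{-3})\cdot0.9\cdot(1-\omega^{-2})\ge1/2$.

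By (F4) with $\lambda=1/2$, there are at most $4(a_j+t_j)$ far rounds, except with probability $e^{-t_j}$. In that case $f^*$ is an admissible choice of $c_{j+1}$. Any two admissible choices are within $r/4$ of a common $g$, so $c_{j+1}$ is good.

*Cost of a block.* Suppose $c_a$ is good, and let $f^\circ\in V$ be nearest to $f^*$. For $j\in I$ we have $2^{j-a}\le\omega^2$, so $\|f^\circ-f^*\|\le2^{-j}\omega^{-2}$. Call a round *bad* if $y\ne f^\circ(x)$. A union bound over the points drawn and the vote shows that a round is bad with conditional probability at most $33\omega^{-2}$.

Let $Q,Q_s,Q_a,Q_b$ count all rounds, splitting rounds, alarms and bad rounds so far in the block, and put $t=\max_{j\in I}t_j$. By (F4) with $\lambda=\omega$, except with probability $e^{-t}$ we have at all times
$$Q_b\log\omega\le33Q/\omega+t .$$

Let $W\ge1$ be the total weight divided by the weight of $f^\circ$. Initially $W=|V|$. A bad round multiplies $W$ by at most $\omega^{1/2}$, and no other round increases it. Among rounds that are not bad, a splitting round multiplies $W$ by at most $1-\gamma(1-\gamma)\le e^{-\gamma/2}$, and an alarm by at most $2\gamma\le\omega^{-1/4}$. Therefore
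$$\frac\gamma2Q_s+\frac{\log\omega}4Q_a\le\log|V|+Q_b\log\omega\le\log|V|+t+\frac{33Q}\omega .\tag{5}$$

Stage $j$ has at most $8a_j+9t_j$ search rounds. Thus $Q\le Q_s+8Q_a+9|I|t$, where $|I|\lesssim\log\omega$. For large $C_0$, the last term of (5) is at most $t$ plus half of the left side. It follows that
$$Q_s\lesssim\sqrt\omega\,(d\log\omega+t),\qquad Q_a\lesssim d+t/\log\omega .$$
Up to a factor $O(h^{-2})$, the number of labels used in the block is then at most
$$Q\log\omega+\omega Q_a+\sum_{j\in I}\tau_jt_j\;\lesssim\; d\omega+\frac{t\omega}{\log\omega}+\sum_{j\in I}\tau_jt_j\;\lesssim\; d\tau_p+\sum_{j\in I}\tau_jt_j ,$$
where the last step uses $t\le t_p+3\log\tau_p$. We impose this bound as a hard budget. If a block would exceed it, the block is aborted and its remaining centers are set to the current one. Summing over blocks gives the stated number of labels.

*Conclusion.* The probability that $c_{j+1}$ is the first center that is not good is at most $e^{-t_j}+e^{-t}\le2e^{-t_j}$. If $c_{j+1}$ is good, then $\|c-f^*\|\le2^{-j-1}+\sum_{i>j}2^{-i}\le2^{1-j}$. ∎

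**From distance to excess risk.** Distance $\varepsilon$ does not imply excess risk $\varepsilon h$, because the margin may be much larger than $h$ at the remaining errors. The next lemma corrects those errors without losing a logarithm.

**Lemma 4.** *Let $c\in\mathcal F$, $\rho,u\in(0,1]$ and $\delta\in(0,1/2]$. With $O\big(\tau(\rho)u^{-2}(d+\log\frac1\delta)\big)$ labels one can find $g$ with $\|g-c\|\le\rho$ and the following property. If $\|c-f^*\|\le\rho$, then $E_P(g)\le114\rho u$ with probability at least $1-\delta$.*

*Proof.* Let $D=D_\rho(c)$, and let $\mathcal R$ be the family of sets $\{f\ne c\}$ with $f\in\mathcal F_\rho(c)$. It has VC dimension at most $d$. Assume $\|c-f^*\|\le\rho$, so that $Z=\{c\ne f^*\}$ belongs to $\mathcal R$. If $\Pi(D)\le\rho u$, return $c$.

For each $k\ge0$ with $u_k=2^ku\le1$, put $v_k=3^{-k-1}$ and $Z_k=\{\sigma_c\ge u_k\}\subseteq Z$. A *trial at level $k$* has three steps:

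1. Draw $m=\lceil\Pi(D)/(2\rho)\rceil$ points from $\Pi(\cdot|D)$ and apply $\mathrm{Select}(c,u_k)$.
2. Estimate $\sigma_c$ at the selected point from $O((k+1)/u_k^2)$ labels, with error below $u_k/2$ with probability at least $1-v_k$.
3. Report the point if the estimate is at least $u_k/2$.

For $S\subseteq\mathcal X$, let $\nu_k(S)$ be the probability that a trial reports a point of $S$. Then $\nu_k(Z^c)\le v_k$. For $S\subseteq Z_k$, the probability that exactly one draw lies in $Z$, and that it lies in $S$, is at least
$$m\frac{\Pi(S)}{\Pi(D)}\Big(1-\frac{(m-1)\rho}{\Pi(D)}\Big)\ge\frac{\Pi(S)}{4\rho}.$$
That draw is then reported with probability at least $0.9\cdot\frac23$. Hence $\nu_k(S)\ge\Pi(S)/(8\rho)$.

Run $O\big(3^k(k+1)(d+\log\frac1\delta)\big)$ trials at level $k$, and let $\hat\nu_k$ be the empirical version of $\nu_k$. Apply (F2) with $\alpha=1/3$ and failure probability $\delta2^{-k-2}$. With probability at least $1-\delta/2$, for all $k$ and all $R\in\mathcal R$,
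$$\hat\nu_k(R^c)\le2\nu_k(R^c)+v_k,\qquad\nu_k(R^c)\le2\hat\nu_k(R^c)+v_k .$$
Choose $R\in\mathcal R$ with $\hat\nu_k(R^c)\le3v_k$ for all $k$, or $R=\emptyset$ if there is none. On the event above, $Z$ qualifies. So the chosen set has $\nu_k(R^c)\le7v_k$, and $\Pi(Z_k\setminus R)\le56\rho v_k$. Consequently
$$\int_{Z\setminus R}\sigma_c\,d\Pi\le\rho u+\sum_k2u_k\,\Pi(Z_k\setminus R)\le113\rho u .$$

Set $g=c$ off $R$. If $\Pi(R)\le\rho u$, set $g=c$ on $R$ as well. Otherwise, on $R$ use the empirical risk minimizer over $\mathcal F$ for $O(u^{-2}(d+\log\frac1\delta))$ labeled draws from $\Pi(\cdot|R)$. By (F2) with $v=1/2$ and $\alpha=u/5$, the set $R$ contributes at most $u\Pi(R)\le\rho u$ to the excess risk, with probability at least $1-\delta/2$.

A trial at level $k$ uses $O((\tau(\rho)+k)4^{-k}u^{-2})$ labels. The label bound follows because $\sum_k(k+1)^2(3/4)^k<\infty$. ∎

## 4 Proofs of Theorems 1 and 2

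**Combinatorial preliminaries.** If $d\le3$, put $\ell=s=1$. Otherwise put $s=\lfloor d/4\rfloor$ and $\ell=4s$. In both cases $d/3\le\ell\le d$. We need codes whose large distance keeps the capacity small and whose local uniformity makes Lemma 2 applicable. The Gilbert–Varshamov argument supplies them.

**Lemma 5.** *For every power of two $q\ge16$ there is a code $\mathcal C_q\subseteq[q]^\ell$ with minimum Hamming distance at least $\ell/4$, such that any $s$ coordinates of a uniformly random codeword are independent and uniform.*

*Proof.* For $\ell=1$, take $[q]$. Otherwise take the row space of a random $2s\times4s$ matrix over $\mathbb F_q$. The probability that some nontrivial combination of rows has more than $3s$ zeros is at most $q^{2s}2^{4s}q^{-3s-1}\le1/16$. The probability that some $s$ columns are dependent is at most $2^{4s}q^{-s}/(q-1)\le1/15$. Any matrix avoiding both events works. ∎

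**Proof of Theorem 1.** Put $J'=J-3\ge6$, so that $2^{-J'}\ge8\varepsilon$. The instance has two disjoint parts.

*The forest.* Choose a separated set $j_1<\dots<j_k$ in $\{6,\dots,J'\}$ that maximizes $\sum_i\tau_{j_i}$. The indices below 6 have total weight $63<\tau_6$, so (4) gives $\sum_i\tau_{j_i}\gtrsim B$. Let $r_i=2^{-j_i}$, and let $q_i\ge16$ be the largest power of two not exceeding $\tau_{j_i}/4$.

There are $\ell$ trees. A node of depth $i\in[k]$ is a tuple $(w;a_1,\dots,a_i)$ with $w\in[\ell]$ and $a_l\in[q_l]$, and it has mass $2r_i/\ell$. For $\beta=(\beta^1,\dots,\beta^k)\in\prod_i\mathcal C_{q_i}$, let $f_\beta$ be the indicator of the nodes with $a_l=\beta^l_w$ for all $l\le i$. Thus $f_\beta$ marks one path in each tree. We use two properties.

(a) If $\beta$ and $\beta'$ first differ at level $i$, then $f_\beta$ and $f_{\beta'}$ differ on at least $\ell/2$ nodes of depth $i$. Hence $\|f_\beta-f_{\beta'}\|\ge r_i$. Also $\Pi(f_\beta=1)\ge2r_1$.

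(b) Separation gives $q_{l+1}r_{l+1}\le r_l/4$. So the nodes of depth at least $i$ that extend given words $\beta^1,\dots,\beta^{i-1}$ have total mass
$$\sum_{l\ge i}2r_l\,q_i\cdots q_l\le\tfrac83r_iq_i\le\tfrac23r_i\tau(r_i).$$

*The star.* For $6\le j\le J'$, add $N_j$ points of mass $2^{-j}$ each, where
$$N_j=\big\lceil(\tau_j-\tau_{j+1}/2)/4\big\rceil\quad(j<J'),\qquad N_{J'}=\lceil\tau_{J'}/4\rceil .$$
By telescoping,
$$\sum_{i\ge j}N_i2^{-i}\le\tfrac142^{-j}\tau_j+2^{1-j}\le\tfrac132^{-j}\tau_j .\tag{6}$$
The number of star points is $N=\sum_jN_j\ge\frac18\sum_{j=6}^{J'}\tau_j\gtrsim A$.

By (b) and (6), the two parts have total mass at most one. Put the remaining mass on one further point. Let $\mathcal F$ consist of all $f_\beta$ and the indicators $\mathbf 1_S$ of all sets $S$ of at most $d$ star points.

*Dimension.* No member of $\mathcal F$ equals one in both parts, so a shattered set lies within one part. In the star it has at most $d$ points. Two nodes of one tree are never shattered: incomparable nodes are never both marked, and a node is never marked without its ancestors. So the VC dimension is at most $d$.

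*Capacity.* Fix $f\in\mathcal F$ and $r$. Each star point in $D_r(f)$ has mass at most $r$. By (6) and the monotonicity of $r\tau(r)$, these points weigh at most $r\tau(r)/3$ in total.

If $r<r_k$, then $D_r(f)$ misses the forest, by (a). Otherwise let $i$ be the least index with $r_i\le r$. If $i=1$, then (b) bounds the mass of the whole forest by $\frac23r\tau(r)$. If $i>1$, then by (a) either all members of $\mathcal F_r(f)$ vanish on the forest, or they all share their first $i-1$ codewords. In the latter case (b) gives the same bound. Hence $\tau(r;f,\Pi)\le\tau(r)$.

*Reduction to identification.* Noisy labels of any $f\in\mathcal F$ now define a member of $\mathfrak P(\Pi,\mathcal F,h,\tau)$, for which $E_P(\hat f)=h\|\hat f-f\|$. Distinct members of $\mathcal F$ are at least $8\varepsilon$ apart. Let $\tilde f$ be the member nearest to $\hat f$. In case (1), $\mathbb P_f(\tilde f\ne f)\le\delta$. In case (2), Markov's inequality gives $\mathbb P_f(\tilde f\ne f)\le1/4$.

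*The dimension term.* Draw $\beta^1,\dots,\beta^k$ independently and uniformly, and run the scheme on $f_\beta$. Let $n_i$ count queries at nodes $(w;a_1,\dots,a_l)$, $l\ge i$, whose address differs from $(\beta^1_w,\dots,\beta^l_w)$ in position $i$ and nowhere else. No query is counted twice, so $\sum_in_i\le n$.

Fix $i$ and regard the other codewords as known auxiliary randomness. Each requested label either has a law that does not depend on $\beta^i$, or is a noisy copy of $\mathbf 1_{\{\beta^i_w=a_i\}}$. The scheme thus yields a procedure for identifying $\beta^i$ as in Lemma 2, with exactly $n_i$ queries at zeros. In both cases of the theorem we obtain
$$n\ge\sum_i\mathbb En_i\gtrsim\frac\ell{h^2}\sum_iq_i\gtrsim\frac{dB}{h^2}.\tag{7}$$
If $h=1$, then $\kappa=\infty$ and we are done. Assume $h<1$.

*The second term in (1).* Let $b=\min\{d,\lceil N/2\rceil\}$. Draw a uniform set $S$ of $b-1$ star points and a uniform star point $x\notin S$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(S,x)$ and the run, under the targets $\mathbf 1_S$ and $\mathbf 1_{S\cup\{x\}}$ respectively.

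The event $\{\tilde f=\mathbf 1_S\}$ has $\mathbb P$-probability at least $3/4$. Under $\mathbb Q$, given the target and the run, $x$ is uniform among the $b$ points of the target. So the event has $\mathbb Q$-probability at most $\delta/b$. Under $\mathbb P$, given $S$ and the run, $x$ is uniform among at least $N/2$ points. Lemma 1 gives
$$\tfrac14\log(b/\delta)\le\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\kappa n/N .$$
Moreover $N\log(d/b)\le2d\lesssim\kappa n$, by (7). Adding the two bounds yields $A\log(d/\delta)\lesssim\kappa n$.

*The second term in (2).* Let $x$ be a star point of mass $2^{-j}$. Under any target, $\hat f$ errs at $x$ with probability at most $\varepsilon2^j\le2^{j-J}\le1/8$. Apply Lemma 1 to the targets $0$ and $\mathbf 1_{\{x\}}$ and the event $\{\hat f(x)=0\}$. This gives $\kappa\,\mathbb E_0n(x)\gtrsim J-j$. Summing over the star,
$$\kappa n\gtrsim\sum_{j=6}^{J'}N_j(J-j)\ge\frac18\sum_{j=6}^{J'}\tau_j(J-j-1)\gtrsim M .$$
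The last step uses (4) and the fact that the terms of $M$ with $j<6$ are bounded by a constant times the term $j=6$. ∎

**Proof of Theorem 2.** By (4), it suffices to reach excess risk $C\varepsilon h$ for an absolute constant $C$, and then to run the scheme with $\varepsilon/(2C)$ in place of $\varepsilon$.

(1) Apply Lemma 3 with $t_j=\log\frac{4A}{\delta\tau_j}$. This is allowed, since $t_j-t_p\le\log\tau_p$. With probability at least $1-\delta/2$, the output satisfies $\|c-f^*\|\le\rho$, where $\rho=2^{1-J}\le4\varepsilon$. The number of labels is $O\big(h^{-2}(dB+AH+A\log\frac1\delta)\big)$.

Now apply Lemma 4 with $u=h$ and failure probability $\delta/2$. It gives excess risk at most $456\varepsilon h$. Its cost is within the same bound, because $\tau_{J-1}\le B\le A$.

(2) Apply Lemma 3 with $t_j=1+(J-j)\log8$, which also satisfies its hypothesis. This uses $O(h^{-2}(dB+M))$ labels. For $i\ge0$ put
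$$\rho_i=2^{1+i-J},\qquad u_i=2^ih,\qquad e_i=\rho_iu_i\le4^{i+1}\varepsilon h .$$
Lemma 3 gives $\mathbb P(\|c-f^*\|>\rho_i)\le8^{-i}$ for all $i$. We refine $c$ at each of these radii and choose among the results by Lepski's method [21].

Let $i_*$ be the first index with $u_{i_*}\ge1$, and set $g_{i_*}=c$. For $i<i_*$, obtain $g_i$ from Lemma 4 with parameters $(\min\{1,\rho_i\},u_i,8^{-i-1})$.

For $l\le i_*$, the classifiers $g_0,\dots,g_l$ agree outside a known set of mass at most $2\rho_l$. By Hoeffding's inequality, $O((l+1)/u_l^2)$ labeled draws from that set estimate all differences $E_P(g_i)-E_P(g_l)$, $i<l$, to within $e_l$, with probability at least $1-8^{-l-1}$. The refinements and comparisons together cost
$$O\Big(h^{-2}\sum_{i\ge0}4^{-i}B(d+i)\Big)=O(dB/h^2)$$
labels. Output $g_{\hat\imath}$, where $\hat\imath$ is the least $i\le i_*$ whose estimated difference against every $l\in(i,i_*]$ is at most $115e_l$.

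Let $i_0$ be the least $i\ge0$ with two properties. First, $\|c-f^*\|\le\rho_i$. Second, for every $l\in[i,i_*]$, the estimates at level $l$ are accurate and $E_P(g_l)\le114e_l$. For $l=i_*$ this last inequality follows from the first property, since $u_{i_*}\ge1$. A union bound gives $\mathbb P(i_0>i)\lesssim8^{-i}$.

If $i_0\le i_*$, then $i_0$ passes all its comparisons, so $\hat\imath\le i_0$ and
$$E_P(g_{\hat\imath})\le E_P(g_{i_0})+116e_{i_0}\le230e_{i_0}.$$
If $i_0>i_*$, then $E_P(g_{\hat\imath})\le\|g_{\hat\imath}-f^*\|\le2\rho_{i_0}\le2e_{i_0}$. Therefore
$$\mathbb E\,E_P(g_{\hat\imath})\lesssim\sum_{i\ge0}8^{-i}4^i\varepsilon h\lesssim\varepsilon h .\qquad∎$$
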